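# On the cost of row-wise subdifferentials in Levenberg-Marquardt methods for nonsmooth complementarity problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Song and Gao proposed a Levenberg-Marquardt method that chooses each row of its matrix separately, so that no element of the B-differential of the residual is needed. We determine the cost of this simplification. The problems considered have $n\ge2$ variables, and their functions are regular, strongly semismooth, and differ from the identity by maps with joint Lipschitz constant $L<1$. Put $b=\lfloor 1/(1-L^2)\rfloor$ and $m=n-\lceil n/b\rceil$. We show that the largest possible nullity of a row-wise matrix is exactly $m$. The method converges locally quadratically if $L<1/\sqrt2$, and can converge only linearly if $L>1/\sqrt2$ and $n\ge4$. If the semismoothness constant is fixed and $1/(1-L^2)$ is not an integer, every deterministic method using row-wise subgradients needs at least $m\log_2\ln(1/\varepsilon)-O(1)$ evaluations in the worst case to reach accuracy $\varepsilon$. A modified Levenberg-Marquardt method attains the coefficient $m+1$. With the B-differential the coefficient is $1$ for every $L<1$.

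**KEYWORDS:** nonsmooth equations, semismooth function, oracle complexity, Tverberg's theorem

**MSC2020:** 90C33, 49J52, 65Y20

## INTRODUCTION

Given locally Lipschitzian maps $F=(f_1,\dots,f_n)$ and $Z=(z_1,\dots,z_n)$ from $\mathbb R^n$ to itself, the complementarity problem asks for a point $x$ with

$$F(x)\ge0,\quad Z(x)\ge0,\quad F(x)^{\mathrm T}Z(x)=0. \tag{1}$$

With the minimum taken componentwise, this is the equation

$$G(x):=\min\{F(x),Z(x)\}=0. \tag{2}$$

Newton and Levenberg-Marquardt (LM) methods based on the B-differential $\partial_BG$ converge locally quadratically when $G$ is strongly semismooth and all elements of $\partial_BG$ at the solution are nonsingular [1–3]. The rows of an element of $\partial_BG(x)$ must be limits of gradients along one common sequence. It is simpler to choose the rows independently. In Refs. 4, 5 this is done under the assumption that the resulting matrices are nonsingular. Song and Gao [6] use such a row-wise subdifferential $V$ without that assumption, and state quadratic convergence for regular, strongly semismooth functions under a local error bound.

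The closest upper bound that we know without nonsingularity is due to Charisopoulos and Davis [7], whose bundle method squares the error with $n$ evaluations. Lower bounds of order $\log\log(1/\varepsilon)$ are known for smooth strongly convex minimization [8, 9]. In Refs. 10, 11 lower bounds are proved for finding stationary points of Lipschitzian functions. None of these results compares $V$ with $\partial_BG$.

We make this comparison on problems for which $\partial_BG$ causes no difficulty, namely those where $x\mapsto(F(x)-x,Z(x)-x)$ has Lipschitz constant $L\in(0,1)$. As in Ref. 6, the functions are regular and strongly semismooth. The answer is governed by

$$b=\Big\lfloor\frac1{1-L^2}\Big\rfloor,\qquad m=n-\Big\lceil\frac nb\Big\rceil . \tag{3}$$

Every matrix in $V(x)$ has nullity at most $m$, and this bound is attained. Near the solution, $m+1$ evaluations suffice to square the error. Our main result is that, unless $1/(1-L^2)$ is an integer, no deterministic method can manage with fewer than $m$ evaluations per squaring in the worst case. The cost therefore jumps from $1$ to about $n/2$ at $L^2=1/2$, to about $2n/3$ at $L^2=2/3$, and so on.

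The quadratic convergence stated in Theorem 1 of Ref. 6 holds on this class when $L<1/\sqrt2$. We give a counterexample to it for every $L>1/\sqrt2$ and $n\ge4$.

## PRELIMINARIES

Norms are Euclidean or spectral, $e_i$ is the $i$th coordinate vector, $\mathbf 1=(1,\dots,1)$, and $h_+=\max\{h,0\}$.

For a locally Lipschitzian map $f$, the set $\partial_Bf(x)$ consists of the limits of its derivatives at points tending to $x$, and $\partial_{Cl}f(x)$ is its convex hull. A scalar function $f$ is *regular* at $x$ if its directional derivatives exist and

$$f'(x;h)=\max\{a^{\mathrm T}h:a\in\partial_{Cl}f(x)\}.$$

Convex functions and maxima of finitely many $C^1$ functions are regular. Regularity is preserved by addition and by multiplication with a nonnegative $C^1$ function [12].

A directionally differentiable $f$ is *strongly semismooth* at $x$ if

$$f(x+h)-f(x)-a^{\mathrm T}h=O(\|h\|^2)\quad\text{for } a\in\partial_{Cl}f(x+h).$$

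This property holds for $C^2$ functions, piecewise linear functions and the Euclidean norm, and it is preserved by composition [13].

The set $V(x)$ of Ref. 6 consists of all matrices whose $i$th row lies in $\partial_Bf_i(x)$ if $f_i(x)\le z_i(x)$, and in $\partial_Bz_i(x)$ otherwise. The method of Ref. 6 is

$$x_{k+1}=x_k-(\xi_k^{\mathrm T}\xi_k+\lambda_kI)^{-1}\xi_k^{\mathrm T}G(x_k),\qquad \xi_k\in V(x_k),\quad\lambda_k=\mu_k\|G(x_k)\|^2. \tag{4}$$

Here $\mu_k$ is computed from the residuals and matrices seen so far, and $0<\mu_k\le\bar\mu$ for a constant $\bar\mu$. We use nothing else about $\mu_k$.

We also need Bárány's colourful Carathéodory theorem [14]. If each of more than $d$ finite sets in $\mathbb R^d$ has the origin in its convex hull, then one point can be chosen from each set so that the origin lies in the convex hull of the chosen points.

## ALGORITHM AND CONVERGENCE ANALYSIS

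In this section we bound the nullity of the matrices in $V(x)$ and compensate for it by $m$ further evaluations. The idea of accumulating linearizations until their rank suffices is taken from Ref. 7.

**Algorithm 1**

Step 1: Choose $x_0$, compute $m$ from (3), and set $k:=0$.

Step 2: Put $y^0=x_k$ and obtain $G(y^0)$ and $\xi^0\in V(y^0)$. If $G(y^0)=0$, stop. Set $t=10\|G(x_k)\|/(1-L)^2$ and $S_0=(\xi^0)^{\mathrm T}\xi^0$.

Step 3: For $j=1,\dots,m$, let $u^j$ be a unit eigenvector for the least eigenvalue of $S_{j-1}$. Put $y^j=x_k+tu^j$, obtain $G(y^j)$ and $\xi^j\in V(y^j)$, and set $S_j=S_{j-1}+(\xi^j)^{\mathrm T}\xi^j$.

Step 4: With $\lambda_k$ as in (4), solve

$$(S_m+\lambda_kI)d_k=-\sum_{j=0}^m(\xi^j)^{\mathrm T}\big(G(y^j)+\xi^j(x_k-y^j)\big).$$

Step 5: Set $x_{k+1}=x_k+d_k$ and $k:=k+1$, and return to Step 2.

**Remark 1** If $L<1/\sqrt2$, then $m=0$ and Algorithm 1 is the method (4).

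We work under the following assumptions.

(A₁) All $f_i$ and $z_i$ are regular and strongly semismooth on $\mathbb R^n$.

(A₂) The map $H(x)=(F(x)-x,Z(x)-x)\in\mathbb R^{2n}$ is $L$-Lipschitzian, where $0<L<1$.

By A₂, the map $x\mapsto x-G(x)$ is a contraction with constant $L$. Hence (2) has a unique solution $x^*$, every $\xi\in\partial_BG(x)$ satisfies $\|\xi-I\|\le L$, and

$$(1-L)\|x-x^*\|\le\|G(x)\|\le(1+L)\|x-x^*\|. \tag{5}$$

In particular, all hypotheses of Ref. 6 hold. If $Z(x)=x$ and $F$ is Lipschitzian and strongly monotone, then A₂ holds after $F$ is multiplied by a suitable positive number.

(A₃) $\|G(x)-\xi(x-x^*)\|\le K\|x-x^*\|^2$ whenever $\|x-x^*\|\le1$ and $\xi\in V(x)\cup\partial_BG(x)$.

Assumption A₃ only names a constant. Any $f_i$ or $z_i$ that attains the minimum in (2) sufficiently near $x^*$ vanishes at $x^*$, so A₁ and A₂ imply A₃ for some $K>0$.

The first lemma rests on a conic form of Tverberg's theorem [15], which we obtain by Sarkaria's tensor argument [16].

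**Lemma 1** *Let $Q$ be an orthogonal projection of rank $s$ on $\mathbb R^n$, with $bs<n$. Then there is a unit vector $y\ge0$ with $\|Qy\|^2\le1/(b+1)$.*

*Proof:* Take $v_0,\dots,v_b\in\mathbb R^b$ whose only linear relation, up to a factor, is $\sum_jv_j=0$. Each of the $n$ sets $\{Qe_i\otimes v_j:0\le j\le b\}$ has the origin in its convex hull, and all lie in a space of dimension $bs<n$. By Bárány's theorem there are indices $j(i)$ and a nonzero vector $\alpha\ge0$ with

$$\sum_i\alpha_i\,Qe_i\otimes v_{j(i)}=0.$$

Put $y_j=\sum_{j(i)=j}\alpha_ie_i$. These vectors are nonnegative and have disjoint supports. Since $\sum_jQy_j\otimes v_j=0$, all $Qy_j$ equal one vector $z$. Therefore

$$(b+1)^2\|z\|^2=\|Q\alpha\|^2\le\sum_j\|y_j\|^2\le(b+1)\max_j\|y_j\|^2 .$$

Normalizing the longest $y_j$ proves the lemma. □

**Lemma 2** *Let A₁ and A₂ hold, and put $\delta=\sqrt{b/(b+1)}-L$. Then $\delta>0$, and every $\xi\in V(x)$ satisfies $\|\xi\|\le3$ and has at least $n-m$ singular values not less than $\delta$.*

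*Proof:* The inequality $b+1>1/(1-L^2)$ gives $\delta>0$. Let $A=\xi-I$. The rows of $A$ are Clarke subgradients of $n$ different components of $H$. By regularity, each entry of $Ah$ is at most the corresponding entry of $H'(x;h)$. Hence

$$\|(Ah)_+\|\le L\|h\|\quad\text{for all }h. \tag{6}$$

Applying (6) to $h$ and $-h$ gives $\|A\|\le\sqrt2L$, so $\|\xi\|\le3$.

Suppose that $\|\xi h\|<\delta\|h\|$ for all nonzero $h$ in a subspace of dimension $m+1$. Let $Q$ be the projection onto its orthogonal complement. Its rank is $\lceil n/b\rceil-1$, so Lemma 1 applies and gives a vector $y$. Put $h=y-Qy$. Then $\|h\|\ge\sqrt{b/(b+1)}=L+\delta$. On the other hand, $y\ge0$ and (6) give

$$L\|h\|\ge y^{\mathrm T}A(-h)=\|h\|^2-y^{\mathrm T}\xi h>\|h\|^2-\delta\|h\|,$$

which is a contradiction. □

**Theorem 1** *Let A₁, A₂ and A₃ hold. There are $r,C>0$, depending only on $m,L,K,\bar\mu$, such that in Algorithm 1*

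$$\|x_k-x^*\|\le r\quad\text{implies}\quad\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^2 .$$

*In particular, if $L<1/\sqrt2$, the method (4) converges locally quadratically, with constants independent of $n$.*

*Proof:* Let $e=\|x_k-x^*\|$. By (5), $10e/(1-L)\le t\le20e/(1-L)^2$. Choose $r$ so that $e\le r$ implies $t+e\le1$ and $K(t+e)^2\le e$. For $j\ge1$, (5) and A₃ give

$$t\|\xi^ju^j\|\ge\|\xi^j(y^j-x^*)\|-3e\ge(1-L)(t-e)-K(t+e)^2-3e\ge(1-L)t-5e .$$

Thus $\|\xi^ju^j\|\ge(1-L)/2$.

Put $\delta_j=\delta\,((1-L)/24)^j$. We claim that $S_j$ has at least $n-m+j$ eigenvalues not less than $\delta_j^2$. For $j=0$ this is Lemma 2. For the induction step, take $n-m+j-1$ orthonormal eigenvectors of $S_{j-1}$ that are orthogonal to $u^j$ and have eigenvalues at least $\delta_{j-1}^2$. Let $v=w+\alpha u^j$ be a unit vector with $w$ in their span. Then

$$v^{\mathrm T}S_jv\ge\delta_{j-1}^2\|w\|^2+\|\xi^jv\|^2 .$$

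If $\|w\|\ge(1-L)/24$, the first term is at least $\delta_j^2$. Otherwise $|\alpha|\ge1/2$, and

$$\|\xi^jv\|\ge(1-L)/4-3\|w\|\ge(1-L)/8\ge\delta_j.$$

The claim follows from the minimax principle. In particular, $S_m\succeq\delta_m^2I$.

Step 4 can be written as

$$(S_m+\lambda_kI)(x_{k+1}-x^*)=\lambda_k(x_k-x^*)-\sum_{j=0}^m(\xi^j)^{\mathrm T}\big(G(y^j)-\xi^j(y^j-x^*)\big). \tag{7}$$

The right side has norm at most $4\bar\mu e^3+3(m+1)K(t+e)^2$, which proves the theorem. □

**Remark 2** With a single term in the sum, (7) shows that the step (4) squares the error, up to a constant, whenever $\|\xi_k-I\|\le(1+L)/2$. The same holds for every $\xi_k\in\partial_BG(x_k)$.

**Remark 3** Regularity is what makes the threshold $1/\sqrt2$ independent of $n$. For $n\ge3$, take $n$ disjoint open convex polyhedral cones $C_i\subset\{\mathbf 1^{\mathrm T}h<0\}$, each with a facet in $\mathbf 1^\perp$. Put $f_i(h)=h_i+n^{-1/2}\operatorname{dist}(h,\mathbb R^n\setminus C_i)$. Then $F-I$ has Lipschitz constant $n^{-1/2}$, yet the rows of the singular matrix $I-\mathbf 1\mathbf 1^{\mathrm T}/n$ lie in the sets $\partial_Bf_i(0)$.

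## EXAMPLES AND LOWER BOUND

All problems constructed in this section have $Z(x)=x$ and $F(x^*)=0$, where $\|x^*-5\cdot\mathbf 1\|\le1$. Under A₂ we then have $f_i(x)<2<x_i$ for $\|x-x^*\|\le1$, so $G=F$ near that ball.

**Example 1** *The nullity $m$ is attained.* Divide $\{1,\dots,n\}$ into $\lceil n/b\rceil$ blocks of size at most $b$. Let $Q$ replace each coordinate by the mean over its block, and let $P=I-Q$. The range $E$ of $P$ has dimension $m$ and is orthogonal to $\mathbf 1$.

If $i$ lies in a block of size $s$, let $P^{(i)}$ be the projection onto the vectors of $E$ supported in that block. Define

$$D_i(h)=\frac1s\Big((Ph)_i+\sqrt{1-1/s}\;\|P^{(i)}h\|\Big),\qquad W(h)=D(h)-Ph .$$

Each $D_i$ is convex and positively homogeneous. It is nonnegative because $\|Pe_i\|^2=1-1/s$. On a block, $W(h)$ is the sum of $-(1-1/s)Ph$ and a constant vector, and these two parts are orthogonal. The squared Lipschitz constant on the block is therefore at most

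$$(1-1/s)^2+(1-1/s)/s=1-1/s .$$

Hence $W$ has Lipschitz constant at most $L_0:=\sqrt{1-1/b}\le L$.

Let $\Pi$ be the identity, or the projection onto $w^\perp$ for some $w\notin E$. Then

$$0\in\partial_B(D_i\circ\Pi)(0)\quad\text{for all }i. \tag{8}$$

For $s=1$ this is trivial. Otherwise $\Pi$ is injective on the range of $P^{(i)}$, so $P^{(i)}\Pi$ maps onto that range. Choose $h$ with $P^{(i)}\Pi h=-Pe_i$. On the open ray through $h$, the function $D_i\circ\Pi$ is differentiable and takes its minimum value $0$. This proves (8).

Now $F(x)=Q(x-x^*)+D(x-x^*)$ satisfies A₁ and A₂. By (8), $V(x^*)$ contains $Q$, whose nullity is $m$.

**Example 2** *For $L>1/\sqrt2$ and $n\ge4$, there is a problem satisfying A₁ and A₂ on which a run of (4) converges only linearly.* It suffices to take $n=4$, since further variables can be added with $f_i(x)=x_i-x_i^*$. Use the blocks $\{1,2\}$ and $\{3,4\}$ in Example 1, and put

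$$F_0(y)=y+W(y)=\max\{y,Qy\}.$$

Let $u_k=(e_1-e_2)/\sqrt2$ for even $k$ and $u_k=(e_3-e_4)/\sqrt2$ for odd $k$. Let $J_k$ be block diagonal, equal to $\left(\begin{smallmatrix}1&0\\1/2&1/2\end{smallmatrix}\right)$ on the block of $u_k$ and to $Q$ on the other block. Its kernel is spanned by $u_{k+1}$. If $u_k^{\mathrm T}y>0=u_{k+1}^{\mathrm T}y$, then $F_0(y)=J_ky$, and each row of $J_k$ lies in the B-differential of the corresponding component of $F_0$ at $y$.

Fix a small $\eta>0$. Choose a matrix $S=I+O(\eta)$ such that the vectors $s_k=S^{-1}u_k$ have unit length and $s_0^{\mathrm T}s_1=\eta$. Put $\xi_k=J_kS$ and $h_0=t_0s_0$ with $t_0>0$, and define

$$h_{k+1}=\lambda_k(\xi_k^{\mathrm T}\xi_k+\lambda_kI)^{-1}h_k,\qquad\lambda_k=\mu_k\|\xi_kh_k\|^2 .$$

This is the recursion (4) with residuals $\xi_kh_k$, and $\mu_k$ is computed accordingly. Since $s_{k+1}$ spans the kernel of $\xi_k$,

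$$h_{k+1}=t_{k+1}s_{k+1}+O(\|h_k\|^3),\qquad t_{k+1}:=s_{k+1}^{\mathrm T}h_k .$$

For small $t_0$, induction gives $h_k=t_ks_k+O(t_k^3)$ and $t_{k+1}=\eta t_k+O(t_k^3)$, with constants independent of $k$ and $t_0$.

It remains to realize these data. Put $p_k=-(u_{k+1}^{\mathrm T}Sh_k)s_{k+1}$, which is $O(t_k^3)$. The point $y=S(h_k+p_k)$ satisfies $u_k^{\mathrm T}y>0=u_{k+1}^{\mathrm T}y$ and $J_ky=\xi_kh_k$. Let $\psi$ be smooth, equal to $1$ near the origin, and supported in the ball of radius $1/4$. Define

$$\Phi(h)=h+\sum_k\psi\big((h-h_k)/t_k\big)p_k,\qquad F(x)=F_0\big(S\Phi(x-x^*)\big).$$

The terms of the sum have disjoint supports, and their first and second derivatives are $O(t_k^2)$ and $O(t_k)$. Thus $\Phi$ is $C^2$, each $f_i$ is a maximum of two $C^2$ functions, and A₁ holds. The Lipschitz constant of $F-I$ is at most $L$ if first $\eta$ and then $t_0$ are chosen small.

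At $x_k=x^*+h_k$ we have $G(x_k)=\xi_kh_k$ and $\xi_k\in V(x_k)$. So $\{x_k\}$ is a run of (4), and $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to\eta>0$.

**Remark 4** Example 2 contradicts Theorem 1 of Ref. 6. Lemma 1 of that paper applies the semismoothness estimate to arbitrary pairs of points with one constant, whereas the estimate holds only with the base point fixed.

We now turn to arbitrary methods. A *row-wise evaluation* at $x$ returns $F(x)$, $Z(x)$, and one element of each $\partial_Bf_i(x)$ and each $\partial_Bz_i(x)$. It thus supplies $G(x)$ and an element of $V(x)$. The method has no control over which elements are returned. It may evaluate anywhere in $\mathbb R^n$ and use unlimited memory and computation.

Fix $n,L,K$. Let $N_V(\varepsilon)$ be the least number of row-wise evaluations with which a deterministic method can guarantee an output within $\varepsilon$ of $x^*$. The guarantee must hold for all problems satisfying A₁–A₃ and all starting points within distance $1$ of $x^*$. Define $N_B(\varepsilon)$ in the same way for evaluations that return $G(x)$ and an element of $\partial_BG(x)$.

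We use a resisting oracle in the sense of Ref. 8. It must move the solution while keeping all earlier function values. Regularity adds the requirement that the directional derivatives at the solution remain convex. The next lemma provides for both.

Let $x_1,\dots,x_k$ be distinct points. Let $d(c)$ be the distance from $c$ to the union of these points and of the lines through two of them. When $d(c)>0$, write $r_j=\|x_j-c\|$ and $w_j=(x_j-c)/r_j$. We call vectors $g_1,\dots,g_k$ a *$\sigma$-fit at $c$* of the numbers $\beta_1,\dots,\beta_k$ if

$$g_j^{\mathrm T}(x_j-c)=\beta_j,\qquad(g_l-g_j)^{\mathrm T}w_l\ge\sigma\|w_l-w_j\|\quad\text{for all }j,l. \tag{9}$$

For $\sigma>0$, the convex function $\max_jg_j^{\mathrm T}(x-c)$ then equals $\beta_l$ at $x_l$, and only its $l$th piece is active there.

**Lemma 3** *Let $g_1,\dots,g_k$ be a $\sigma$-fit at $c$, with $0<\sigma\le1$ and all $\|g_j\|\le2$.*

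*(i) Suppose that a point $x_{k+1}$ is added and $d(c)$ remains positive. Then there is a vector $g_{k+1}$, within $\sigma$ of some $g_j$, such that $g_1,\dots,g_{k+1}$ is a $\sigma/3$-fit at $c$, with $\beta_{k+1}:=g_{k+1}^{\mathrm T}(x_{k+1}-c)$.*

*(ii) If $\|c'-c\|\le\sigma d(c)/20$, then $\beta_1,\dots,\beta_k$ have a $\sigma/3$-fit $g_1',\dots,g_k'$ at $c'$ with $\|g_j'-g_j\|\le\sigma$.*

*Proof:* (i) Write $w=w_{k+1}$. Choose $j\le k$ to maximize $g_j^{\mathrm T}w+\frac\sigma3\|w-w_j\|$. Put $s=\|w-w_j\|$ and $u=(w-w_j)/s$, so that $u^{\mathrm T}w=s/2=-u^{\mathrm T}w_j$. Let $g_{k+1}=g_j+\frac{2\sigma}3u$. For every $l\le k$,

$$g_{k+1}^{\mathrm T}w=g_j^{\mathrm T}w+\tfrac\sigma3s\ge g_l^{\mathrm T}w+\tfrac\sigma3\|w-w_l\| .$$

With $a=\|w_l-w_j\|$ we also have

$$(g_l-g_{k+1})^{\mathrm T}w_l\ge\sigma a-\tfrac{2\sigma}3\big(a-\tfrac s2\big)=\tfrac\sigma3(a+s)\ge\tfrac\sigma3\|w_l-w\| .$$

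(ii) Primes refer to $c'$. Put $g_j'=g_j+\alpha_jw_j'$, where $\alpha_j=g_j^{\mathrm T}(c'-c)/r_j'$. Then $g_j'^{\mathrm T}(x_j-c')=\beta_j$. Since $r_j'\ge r_j/2$, we have $|\alpha_j|\le\sigma d(c)/(5r_j)\le\sigma$.

Let $l\ne j$. Let $\gamma$ be the angle between $w_j$ and $w_l$, and let $p\ge d(c)$ be the distance from $c$ to the line through $x_j$ and $x_l$. Computing the area of the triangle $c,x_j,x_l$ in two ways gives

$$p\|x_l-x_j\|=r_jr_l\sin\gamma\le r_jr_l\|w_l-w_j\| .$$

Moreover, $(g_l-g_j)^{\mathrm T}(x_l-c)=\beta_l-\beta_j-g_j^{\mathrm T}(x_l-x_j)$, and the same identity holds with primes. Consequently

$$(g_l'-g_j')^{\mathrm T}(x_l-c')\ge\sigma r_l\|w_l-w_j\|-|\alpha_j|\,\|x_l-x_j\|\ge\tfrac45\sigma r_l\|w_l-w_j\| .$$

The angle $\gamma$ is the integral of $p/\|x-c\|^2$ along the segment $[x_j,x_l]$. Passing to $c'$ changes $p$, $r_l$ and $\|x-c\|$ by factors between $19/20$ and $21/20$. Hence

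$$r_l'\|w_l'-w_j'\|\le r_l'\gamma'\le\Big(\frac{21}{19}\Big)^2\frac\pi2\,r_l\|w_l-w_j\|\le2r_l\|w_l-w_j\| .$$

The last two inequalities give (9) at $c'$ with $2\sigma/5\ge\sigma/3$ in place of $\sigma$. □

**Theorem 2** *Let $n\ge2$, $0<L<1$ and $K>0$, and put $\ell(\varepsilon)=\log_2\ln(1/\varepsilon)$. As $\varepsilon\to0$,*

$$N_B(\varepsilon)=\ell(\varepsilon)+O(1),\qquad N_V(\varepsilon)\le(m+1)\,\ell(\varepsilon)+O(1).$$

*If $1/(1-L^2)$ is not an integer, then also*

$$N_V(\varepsilon)\ge\max\{m,1\}\,\ell(\varepsilon)-O(1).$$

*The terms $O(1)$ depend only on $n,L,K$.*

*Proof:* A bounded number of steps $x\mapsto x-G(x)$ reaches any fixed neighbourhood of $x^*$. The upper bounds then follow from Theorem 1 and Remark 2, with $\mu_k=1$.

For the lower bound, take $P,E,D,W,L_0$ from Example 1. Since $1/(1-L^2)$ is not an integer, $L_0<L$. Put $q=\max\{m,1\}$ and $N=sq$ for a positive integer $s$. Consider a method that makes fewer than $N$ evaluations. Repeated queries receive the same answer. By treating the output as a query and adding further points, we may assume that exactly $N$ distinct points $x_1,\dots,x_N$ are queried.

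Let $\eta\le1/(16\sqrt n)$ be a positive number, to be fixed in terms of $n,L,K$, and put $\sigma_k=9^{-k}\eta$. Below, $C$ denotes positive constants that depend only on $n$.

*Choice of the solution.* We maintain a provisional solution $c_k$, a radius $R_k$ and a subspace $U_k$. The starting point is $c_0=5\cdot\mathbf 1$, and $R_0=1$. Let $U_0=E$ if $m\ge1$, and let $U_0$ be any line if $m=0$.

A two-dimensional disc of radius $\rho$ contains a set of positive area whose points are at distance at least $\rho/(2k^2)$ from any $k^2$ given lines. Indeed, each line excludes area at most $2\rho^2/k^2$. When $x_k$ is queried, we choose a disc as follows.

- If $q\nmid k$, then $\dim U_{k-1}\ge2$. Take a disc in $c_{k-1}+U_{k-1}$ with centre $c_{k-1}$ and radius $\rho_k=R_{k-1}/2$.
- If $q\mid k$, then $\dim U_{k-1}=1$. Choose $\tilde c_k\in c_{k-1}+U_{k-1}$ with $\|\tilde c_k-c_{k-1}\|=R_{k-1}/4\le\|\tilde c_k-x_k\|$. Take a disc with centre $\tilde c_k$ and radius $\rho_k=\eta R_{k-1}^2$, in a plane containing the direction $\mathbf 1$.

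Choose $c_k$ in the disc at distance at least $d_k:=\rho_k/(2k^2)$ from $x_1,\dots,x_k$ and from all lines through two of them. In the second case require also that $x_j-c_k\notin E$ for $j\le k$. This excludes only a set of area zero, because $\mathbf 1\notin E$.

Put $R_k=\sigma_kd_k/20$. In the first case let $U_k$ be a hyperplane of $U_{k-1}$ orthogonal to $x_k-c_k$. In the second case let $U_k=U_0$. Finally, set $x^*=c_N$. Both $\|c_k-c_{k-1}\|$ and $R_k$ are at most $R_{k-1}/2$, so

$$\|x^*-c_k\|\le R_k\qquad(0\le k\le N). \tag{10}$$

*The answers.* For each coordinate $i$ we maintain a $\sigma_k$-fit at $c_k$ of the values announced for $f_i$. For $k=1$ it consists of the vector $e_i$. For $k>1$, move the previous fit to $c_k$ by Lemma 3(ii), and then add $x_k$ by Lemma 3(i). This defines the vector $F_k$ announced as $F(x_k)$. Since $\frac43\sum_{k\ge1}\sigma_k\le\eta$, all vectors in the $i$th fit stay within $\eta$ of $e_i$.

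Write $x_k-c_k=\tau_ku_k$ with $\tau_k>0$ and $\|u_k\|=1$, and put $\Pi_k=I-u_ku_k^{\mathrm T}$. As subgradients of the $f_i$ we announce the rows of

$$\xi_k=(I-P)\Pi_k+\tau_k^{-1}F_ku_k^{\mathrm T}.$$

The answers for $Z$ are those of the identity. Since $\|F_k/\tau_k-u_k\|\le\sqrt n\,\eta$, we have

$$\xi_k(x_k-c_k)=F_k,\qquad\|\xi_k-(I-P\Pi_k)\|\le\sqrt n\,\eta,\qquad\xi_kU_k=\{0\}\ \text{ if }q\nmid k. \tag{11}$$

We claim that

$$\|F_j-\xi_j(x_j-x^*)\|\le C\eta\|x_j-x^*\|^2\qquad(1\le j\le N). \tag{12}$$

Let $k$ be the least multiple of $q$ with $k\ge j$, and put $R=R_{k-1}$. The left side of (12) equals $\|\xi_j(x^*-c_j)\|$, and $\|\xi_j\|\le3$. By (10), both $\tilde c_k$ and $c_k$ are within $2\eta R^2$ of $x^*$. If $j<k$, then $\tilde c_k-c_j$ lies in $U_j$ and is annihilated by $\xi_j$. So the left side is at most $6\eta R^2$, whether $j<k$ or $j=k$. For $j<k$ we have $\|x_j-x^*\|\ge d_j-R_j\ge R_j\ge R$. For $j=k$ we have $\|x_j-x^*\|\ge R/4-2\eta R^2\ge R/8$. This proves (12).

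*A problem with these answers.* Let $A_j$ be the matrix whose $i$th row is the $j$th vector of the final fit for coordinate $i$. Then $\|A_j-I\|\le\sqrt n\,\eta$. Define, componentwise,

$$\hat F(x)=\max_jA_j(x-x^*).$$

The components of $\hat F$ are convex and piecewise linear, and $\hat F-I$ has Lipschitz constant at most $\sqrt n\,\eta$. By (9), $\hat F(x)=A_j(x-x^*)$ near $x_j$, and $\hat F(x_j)=F_j$. We modify $\hat F$ near each $x_j$ to produce the announced subgradients.

Fix $j$. Write $x_j-x^*=rw$ with $r>0$ and $\|w\|=1$, and put $\Pi=I-ww^{\mathrm T}$. By the choice of $c_N$, $w\notin E$. By (10), $\|x^*-c_j\|\le\eta\tau_j$, so $\|\Pi-\Pi_j\|\le4\eta$. Define

$$B(h)=(\xi_j-A_j)h+D(\Pi h)=W(\Pi h)+(\xi_j-A_j+P\Pi)h .$$

Its components are convex and positively homogeneous. By (11), its Lipschitz constant is at most $L_0+C\eta$, which is at most $1$ for small $\eta$.

With $v=(\xi_j-A_j)w$ we have $B(h+tw)=B(h)+tv$ for all real $t$. By (12) and the Lipschitz bound, $\|v\|\le\omega:=\min\{1,C\eta r\}$. Introduce the norm

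$$\nu(h)=\big(\|\Pi h\|^2+\omega^2(w^{\mathrm T}h)^2\big)^{1/2}.$$

Then $\|B(h)\|\le2\nu(h)$. For $h\ne0$ we also have $\|\nabla\nu\|\le1$, $|w^{\mathrm T}\nabla\nu|\le\omega$ and $h^{\mathrm T}\nabla\nu=\nu$.

Let $\chi(h)=\psi(\nu(h))$, where $\psi:[0,\infty)\to[0,1]$ is smooth, equals $1$ near $0$, and satisfies $|t\psi'(t)|\le\eta$. A slowly varying function of $\ln t$ gives such a $\psi$ with arbitrarily small support. Choose the support so small that on it $\|h\|\le\min\{r/2,r^2\}$ and only the $j$th piece of $\hat F$ is active at $x_j+h$. Require also that the resulting neighbourhoods of the different $x_j$ be disjoint. Put

$$F(x_j+h)=\hat F(x_j+h)+\chi(h)B(h)$$

on these neighbourhoods, and $F=\hat F$ elsewhere.

Then $F(x^*)=0$, and $F(x_j+h)=F_j+\xi_jh+D(\Pi h)$ for small $h$. By (8), all announced answers are valid for $F$.

*Verification of the assumptions.* Assumption A₁ holds by the rules recalled in the preliminaries. Since $\|B\|\,\|\nabla\chi\|\le2\eta$, the derivative of $F-I$ has norm at most $L_0+C\eta$ almost everywhere. So A₂ holds for small $\eta$.

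To check A₃, let $\zeta$ be any matrix whose $i$th row lies in $\partial_{Cl}f_i(x)$ for each $i$. Outside the supports, homogeneity gives $\zeta(x-x^*)=F(x)$. At a point $x=x_j+h$ of a support,

$$\zeta=A_j+\chi\Gamma+B(h)\nabla\chi^{\mathrm T},$$

where the rows of $\Gamma$ are subgradients of the components of $B$ at $h$. Thus $\Gamma h=B(h)$ and $\Gamma w=v$. Since $x-x^*=h+rw$,

$$\zeta(x-x^*)-F(x)=\chi rv+B(h)\,\nabla\chi^{\mathrm T}(h+rw).$$

The norm of this vector is at most

$$r\omega+2\eta\big(\nu(h)+r\omega\big)\le C\eta r^2\le4C\eta\|x-x^*\|^2 .$$

So A₃ holds for small $\eta$. None of the restrictions on $\eta$ depends on $N$ or on the method.

*The remaining error.* Put $a_i=\ln(1/R_{iq})$. We have $R_k=9^{-k}\eta\rho_k/(40k^2)$, and the radius is squared only once in every $q$ steps. Hence $a_i\le2a_{i-1}+C_1i$, and so $a_s\le C_22^s$, where $C_1$ and $C_2$ depend only on $n,L,K$. Every queried point, including the output, is at distance at least

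$$d_N\ge R_N\ge\exp(-C_22^s)$$

from $x^*$. Therefore $N_V(\varepsilon)\ge sq$ whenever $\exp(-C_22^s)>\varepsilon$. This is the stated lower bound.

For $N_B$, run the same construction with blocks of size one, so that $P=0$, $D=0$, $L_0=0$ and $q=1$. This is possible for every $L>0$. Now $F$ is affine near each $x_j$, and the answers determine $\partial_BG(x_j)$. Hence $N_B(\varepsilon)\ge\ell(\varepsilon)-O(1)$. □

**Table 1** Evaluations per squaring of the error given by Theorem 2 for $n=60$.

| Range of $L^2$ | B-differential | Row-wise, lower bound | Row-wise, upper bound |
|---|---|---|---|
| $(0,1/2)$ | 1 | 1 | 1 |
| $(1/2,2/3)$ | 1 | 30 | 31 |
| $(2/3,3/4)$ | 1 | 40 | 41 |
| $(3/4,4/5)$ | 1 | 45 | 46 |
| $(59/60,1)$ | 1 | 59 | 60 |

Theorem 2 concerns deterministic methods, and its hard problem depends on $\varepsilon$. Neither restriction can be removed.

**Remark 5** At a point where $H$ is differentiable, regularity makes each of the subdifferentials a single gradient, so $\|\xi-I\|\le L$ for $\xi\in V(x)$. Add to each step (4) a random vector, uniform in the ball of radius $\|G(x_k)\|^2$. By Rademacher's theorem and Remark 2, local quadratic convergence is restored almost surely. Random directions are used for a related purpose in Ref. 17.

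**Proposition 1** *For each $L<1$ there is a deterministic method, using one row-wise evaluation per iteration, whose iterates eventually converge quadratically on every problem satisfying A₁ and A₂.*

*Proof:* Let $u_1,u_2,\dots$ be dense in the unit sphere. In stage $j$, iterate $x\mapsto x-G(x)$ until $\|G(x)\|\le4^{-j}$, and add $2^{-j}u_j$. Then repeat the step (4), with $\mu_k=1$ and with $j\|G(x_k)\|^2u_j$ added to it. Pass to stage $j+1$ as soon as $\|\xi_k-I\|>(1+L)/2$ or one of these steps fails to halve $\|G\|$. By Remark 2, a stage that never ends converges quadratically. We show that such a stage exists.

Take a unit vector $u$ at which $H'(x^*;\cdot)$ is differentiable. Its Jacobian there has norm at most $L$. Let $a$ be a limit of subgradients of a component $H_i$ at points $x^*+tu'$, where $t\downarrow0$ and $u'\to u$. Then $a\in\partial_{Cl}H_i(x^*)$, and semismoothness gives $a^{\mathrm T}u=H_i'(x^*;u)$. By regularity, $a$ is the gradient of $H_i'(x^*;\cdot)$ at $u$. Hence there is $\tau\in(0,1/2)$ such that

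$$\|\xi-I\|\le(1+L)/2\quad\text{for }\xi\in V(x^*+tu'),\ \ 0<t\le\tau,\ \ \|u'-u\|\le\tau .$$

Suppose that every stage ends, and take a large $j$ with $\|u_j-u\|\le\tau/2$. The LM steps of stage $j$ start at $x^*+2^{-j}(u_j+O(2^{-j}))$. Let $x=x^*+tu'$ be an iterate with $0<t\le2^{-j}$ and $\|u'-u\|\le\tau$. By Remark 2 and (5), the next iterate is $x^*+t'(u_j+O(1/j))$, where $t'=j\|G(x)\|^2=O(j2^{-j})\,t$. For large $j$ it has the same form as $x$, and its residual is at most half as large. So stage $j$ never ends, which is a contradiction. □

## CONCLUSIONS

For regular, strongly semismooth problems satisfying A₂, the row-wise subdifferential is as effective as the B-differential when $L<1/\sqrt2$. Above this threshold the method of Ref. 6 can lose superlinear convergence for $n\ge4$, although the residual is strongly monotone. When $1/(1-L^2)$ is not an integer, the best deterministic method needs between $m$ and $m+1$ evaluations per squaring of the error in the worst case. We have not closed this gap of one evaluation. Nor have we determined the cost at the jump points $L^2=1/2,2/3,3/4,\dots$, where it lies between the costs on the two adjacent intervals.
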